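# From Noise Simulation to Near-Optimal Sampling in Denoising Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denoising Markov models can be trained on any state space, but their samplers and convergence guarantees have been developed one space at a time. We give a single sampler for all reversible noising processes. It only simulates the noise and evaluates the learned function. We bound its error by the score matching loss, assuming nothing about the regularity of that function or the geometry of the space. Its cost is polynomial whenever the reverse path can be assembled from polynomially many simulated transitions, even by an algorithm that knows the data distribution. If the noise acts independently on $d$ coordinates, with a transition density bounded above and below, accuracy $\varepsilon$ costs $d(d/\varepsilon)^{o(1)}$ evaluations for every data distribution. For diffusions of non-negative curvature, the cost is nearly linear in the logarithm of the maximal data density, whatever the dimension. Both rates are nearly optimal among samplers that move by simulating the noise. We also obtain a finite sample guarantee.

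*Keywords:* convergence guarantees, denoising Markov models, lower bounds, rejection sampling, score matching

## 1. Introduction

A denoising generative model corrupts data with a fixed Markov process, learns the time-reversal of that process, and simulates what it has learned. Benton et al. (2024a) showed that the first two steps make sense on a very general state space. Their *denoising Markov models* (DMMs) describe the reverse process by one positive function $\beta$, fitted with a score matching objective built from the generator of the noise.

The third step has had no comparable treatment. On $\mathbb R^d$, a small training loss suffices to sample essentially any distribution in nearly $d$ steps (Chen et al., 2023; Benton et al., 2024b). Related results exist for finite product spaces and for manifolds, each with its own integrator and its own estimates. For a new noising process, there has been no way to tell whether an efficient sampler exists.

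There are two obstacles. A general space has no coordinates, so there is no drift to freeze over a time step. In addition, the objective controls only the infinitesimal variation of $\beta$, and only on average, whereas a sampler takes finite steps with a network that may be very irregular.

We overcome both for reversible noising processes. First, we give one sampler and an error bound valid on every state space. Second, we identify what can make reversal expensive, namely a sudden loss of information along the noising path, and show that the sampler is efficient whenever this does not occur. Third, we prove nearly linear cost for coordinatewise noise and for diffusions of non-negative curvature, together with a lower bound. Finally, we show how to fit $\beta$ from finitely many samples using the same noise simulator.

## 2. Background

### 2.1. Denoising Markov models

Let $(Y_t)_{t\ge0}$ be a noising process with generator $\mathcal L$, started from $p_{\rm data}$, and let $q_t$ be its marginals. Benton et al. (2024a) define the score matching operator $\Phi(u)=u^{-1}\mathcal Lu-\mathcal L\log u$. Up to constants independent of $\beta$, their implicit and denoising objectives both equal
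$$\int \mathbb E_{q_t}\big[\Phi(q_t/\beta_t)\big]\,\mathrm dt. \tag{1}$$
This quantity controls the error of the generative process if that process is simulated exactly. They also relate it to a discrete-time objective, to first order in the step size, for a fixed and sufficiently regular $\beta$.

### 2.2. Earlier convergence guarantees

Ren et al. (2025) decompose the error of a general DMM, leaving the accuracy of the simulation scheme to be supplied. To our knowledge, explicit costs are known only in particular settings. These include $\mathbb R^d$, where Chen et al. (2026) obtain polylogarithmic dependence on the accuracy, finite product spaces (Chen and Ying, 2024; Dmitriev et al., 2026), and manifolds (De Bortoli et al., 2022; Xu et al., 2026).

Our sampler has several precedents. Gao et al. (2021) and Huang et al. (2024) sample Gaussian reverse kernels using a learned energy. Gopi et al. (2022) and Chen et al. (2026) sample tilted Gaussians by rejection, and Chen and Ying (2024) use uniformisation for jump processes. Our contribution is an analysis that needs neither Gaussian nor finite-state structure.

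## 3. A general sampler for denoising Markov models

### 3.1. Notation and set-up

Fix an early stopping time $\delta>0$ and a horizon $T$ with $\ell:=\log(T/\delta)\ge1$. Throughout, $\varepsilon\in(0,1/2]$, and $C$ denotes an absolute constant that may change between occurrences. We always make the following assumption.

**Assumption 1.** The state space $\mathcal X$ is standard Borel. The transition semigroup $(Q_t)$ of $Y$ is reversible with respect to a probability measure $\pi$, and is strongly continuous on $L^2(\pi)$. For $t\ge\delta$, the law $q_t$ has a density $f_t$ with respect to $\pi$ that is positive almost everywhere.

By reversibility, $f_{t+h}=Q_hf_t$. We write $\varepsilon_0=\mathrm{TV}(q_T,\pi)$ for the initialisation error.

A *model* is any family of measurable functions $\beta_t:\mathcal X\to(0,\infty)$, regarded as unnormalised estimates of $f_t$. Put $g_t=\log(f_t/\beta_t)$ and $\Upsilon(z)=e^z-1-z$, and define
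$$\mathcal J_t=\limsup_{\tau\downarrow0}\ \tau^{-1}\,\mathbb E\,\Upsilon\big(g_t(Y_{t+\tau})-g_t(Y_t)\big).$$
If $g_t$ and $e^{g_t}$ are bounded and lie in the domain of $\mathcal L$, this is the integrand of (1). We do not require that they do.

For a grid $\delta=t_0<\dots<t_N=T$ with steps $h_k=t_k-t_{k-1}$, the training loss is
$$\mathcal I(\beta)=\sum_{k=1}^Nh_k\,\mathcal J_{t_{k-1}},$$
the usual discretisation of (1). The *geometric grid* is $t_k=\delta e^{k\ell/N}$.

### 3.2. The sampler

Choose a grid, a threshold $M\ge1$ and an integer budget $S$. Draw $X_N\sim\pi$. For $k=N,\dots,1$, set $y=X_k$ and repeat the following until a proposal is accepted.

1. Propose $x\sim Q_{h_k}(y,\cdot)$.
2. Accept it, and set $X_{k-1}=x$, with probability
$$\min\Big\{1,\ \frac{\beta_{t_{k-1}}(x)}{M\,\beta_{t_{k-1}}(y)}\Big\}.$$

The sampler fails if it needs more than $S$ proposals in total. It therefore evaluates $\beta$ at most $2S$ times. It uses no derivatives and no transition densities. Both values of $\beta$ are taken at the same time, which matters because (1) does not determine how $\beta$ is normalised across times.

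Let $\mathrm{Err}(\beta)$ be the total variation distance between the law of the output, a path or a failure symbol, and the law of $(Y_{t_0},\dots,Y_{t_N})$. This bounds the distance between the generated sample and $q_\delta$.

### 3.3. An error bound for every reversible noising process

**Assumption 2.** The data distribution has a density $f_0\le e^K$ with respect to $\pi$, where $K\ge1$.

If the transition densities are bounded, every data distribution satisfies this after a short period of noising. The key step is that the infinitesimal loss determines density ratios over finite steps.

**Lemma 1.** *Under Assumption 2, let $s\ge\delta$ and $0<h\le s/(8K)$. Put $\Delta H=\mathrm{KL}(q_s\|\pi)-\mathrm{KL}(q_{s+h}\|\pi)$. Then, for every model,*
$$\mathbb E\big[|g_s(Y_{s+h})-g_s(Y_s)|\wedge1\big]\le\big(3+\sqrt{\Delta H}\big)\sqrt{2eh\mathcal J_s}+C(Kh/s)^2.$$
*Moreover, $\mathbb P\{f_{s+h}(Y_{s+h})>2f_s(Y_{s+h})\}\le C(Kh/s)^2$.*

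The remainder is of second order in $h$, so its sum over a fine grid is small. It depends on neither $\beta$ nor the geometry of $\mathcal X$.

Write $F_t=f_t(Y_t)$. We think of $\log F_t$ as the information remaining in the noised sample, since its mean is $\mathrm{KL}(q_t\|\pi)$.

**Theorem 1.** *Under Assumption 2, use the geometric grid with $N\ge16K\ell$. Then, for every model,*
$$\mathrm{Err}(\beta)\le\varepsilon_0+2\,\mathbb P\Big\{\max_k\frac{F_{t_{k-1}}}{F_{t_k}}>\frac M2\Big\}+CM\Big(\sqrt{N\mathcal I(\beta)}+\frac{K^2\ell^2}N+\frac NS\Big).$$

### 3.4. Which noising processes can be reversed?

The probability in Theorem 1 reflects a real obstruction. Call the noising of $p_{\rm data}$ *$(n,\varepsilon)$-gradual* if there is a grid $\delta=u_0<\dots<u_{n'}=T$ with $n'\le n$ such that
$$\mathbb P\{\max_iF_{u_{i-1}}/F_{u_i}>n\}\le\varepsilon.$$

A *selection scheme* fixes a grid $(u_i)$ and grows a forest of states. Roots have level $n'$ and are drawn from $\pi$. A state $y$ of level $i$ may be given children of level $i-1$, drawn from $Q_{u_i-u_{i-1}}(y,\cdot)$. The scheme returns a line of descent from a root to level zero, or fails. It may choose what to draw and what to return by any rule, with full knowledge of $p_{\rm data}$. Its error is the total variation distance between its output and $(Y_{u_i})_i$.

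With these proposals, sequential Monte Carlo, beam search and backtracking are all selection schemes. So is our sampler.

**Theorem 2.** *Suppose that Assumption 2 holds.*

*(a) If some selection scheme has error at most $\varepsilon$ using at most $n$ draws, then the noising is $(n/\varepsilon,2\varepsilon)$-gradual.*

*(b) If the noising is $(n,\varepsilon)$-gradual, take the geometric grid and*
$$M=4K(n/\varepsilon)^3,\qquad N=\lceil16MK^3\ell^2/\varepsilon\rceil,\qquad S=\lceil MN/\varepsilon\rceil.$$
*Then $\mathrm{Err}(\beta)\le\varepsilon_0+C\varepsilon+CM\sqrt{N\mathcal I(\beta)}$ for every model.*

Thus, on each individual instance, our sampler is within a polynomial of the best selection scheme. In place of the data distribution, it needs only a model with inverse polynomial loss. The proofs for this section are in Appendix B.

**Example 1 (Resetting).** Let $Q_t=e^{-t}I+(1-e^{-t})\pi$, and let $p_{\rm data}$ be $\pi$ conditioned on a set of measure $e^{-K}$. Over any step in which $Y$ leaves this set, $F_t$ falls by a factor of at least $e^{K-T}$. For fixed $\delta$ and $T$, accurate selection schemes therefore need exponentially many draws in $K$.

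## 4. Nearly linear complexity

Sharper bounds hold when the density is unlikely to dip during a step. For the $k$th step, with $s=t_{k-1}$, define
$$\eta_k=\sup_{m\ge1}\ \mathbb P\Big\{\min_{0\le j\le m}f_s(Y_{s+jh_k/m})<f_s(Y_s)/M\Big\}.$$

**Lemma 2.** *For every model, $\mathbb E\big[(g_s(Y_{t_k})-g_s(Y_s))^2\wedge1\big]\le\eta_k+2eMh_k\mathcal J_s$.*

**Proposition 1.** *For every grid and model, if $S\ge16M^2N$ then*
$$\mathrm{Err}(\beta)\le\varepsilon_0+CM\sqrt{\mathcal I(\beta)}+C\Big(M\sum_k\eta_k\Big)^{1/2}+e^{-S/(64M^2)}.$$

Neither statement needs Assumption 2. The proofs for this section are in Appendix C.

### 4.1. Coordinatewise noise

Let $\mathcal X=E^d$, and let each coordinate evolve independently under a strongly continuous semigroup $Q^{(1)}_t$ that is reversible with respect to a probability measure $\pi^{(1)}$.

**Theorem 3.** *Suppose that, for every $x\in E$, the law $Q^{(1)}_{\delta/3}(x,\cdot)$ has a density between $A^{-1}$ and $A$ with respect to $\pi^{(1)}$. For every $a>0$ there is a constant $C_{a,A}$ with the following property. For all $d$ and $\varepsilon$, one can choose $T$, the grid, $M$ and*
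$$S\le C_{a,A}\,d\,(d/\varepsilon)^a$$
*so that, for every data distribution on $E^d$ and every model,*
$$\mathrm{Err}(\beta)\le\varepsilon+C_{a,A}(d/\varepsilon)^a\sqrt{\mathcal I(\beta)}.$$

**Example 2 (Compact Coordinate Spaces).** The hypothesis holds for irreducible reversible finite chains and for Brownian motion on compact connected manifolds such as $SO(3)$. It holds for symmetric diffusions satisfying Hörmander's condition on such manifolds, and for symmetric stable processes on the circle. It is preserved by finite products, so a coordinate may have both discrete and continuous parts.

**Example 3 (Wright–Fisher Diffusions).** With positive parent-independent mutation rates, the transition law is a mixture of Dirichlet laws indexed by a number $j$ of surviving lineages (Ethier and Griffiths, 1993). The term $j=0$ is a positive multiple of $\pi^{(1)}$. The $j$th term has density $e^{O(j)}$, and its weight decays faster than exponentially. Hence Theorem 3 applies to sequences of points in a simplex, including data on its boundary.

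### 4.2. Diffusions with curvature bounded below

The next result needs no product structure.

**Assumption 3.** The process $Y$ is a conservative symmetric diffusion, associated with a quasi-regular strongly local Dirichlet form $\int\Gamma(u)\,\mathrm d\pi$. There is $\kappa\ge0$ such that, for every bounded density $u$ and $t>0$,
$$\Gamma(\log Q_tu)\le(t^{-1}+2\kappa)\log(\|u\|_\infty/Q_tu).$$

This is the gradient estimate of Hamilton (1993). It follows from the curvature condition $CD(-\kappa,\infty)$, through the reverse local logarithmic Sobolev inequality (Bakry et al., 2014, Section 5.5). For $\mathcal L=\Delta-\nabla V\cdot\nabla$ on a complete manifold, $\Gamma(u)=|\nabla u|^2$ and the condition is $\mathrm{Ric}+\nabla^2V\ge-\kappa$.

**Theorem 4.** *Under Assumptions 2 and 3, put $\Lambda=\ell+\kappa T$ and $L=\log(K\Lambda/\varepsilon)$. With $M=e^2$, one can choose the grid and*
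$$S\le C\Lambda L(K+L)$$
*so that $\mathrm{Err}(\beta)\le\varepsilon_0+C\varepsilon+C\sqrt{\mathcal I(\beta)}$ for every model.*

**Example 4 (Riemannian Manifolds).** Let $\mathcal L=\Delta$ on a compact connected $d$-dimensional manifold with $\mathrm{Ric}\ge0$ and diameter $D$. Given any data distribution, apply the theorem with $q_\delta$ as the data. The Harnack inequality of Li and Yau (1986) and volume comparison allow $K=1+d\log(2+2D/\sqrt\delta)$. The spectral gap is at least of order $D^{-2}$, so $T=O(\delta+D^2(K+\log(1/\varepsilon)))$ suffices. We therefore sample $q_{2\delta}$ with $d$ evaluations, up to factors polylogarithmic in $d$, $1/\varepsilon$ and $D^2/\delta$. Neither sectional curvature nor injectivity radius enters.

**Example 5 (Inference).** Let $\pi$ be a prior and $p_{\rm data}$ a posterior, so that $f_0$ is the likelihood divided by the evidence. Rejection sampling from the prior costs $\|f_0\|_\infty$ proposals on average. For a smooth log-concave prior with Langevin noising, $\kappa=0$, and the cost of a trained DMM is nearly linear in $\log\|f_0\|_\infty$. The same holds for a Gaussian prior on a Hilbert space with Ornstein–Uhlenbeck noising.

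### 4.3. A lower bound

We now allow much more than selection schemes. A *noise-driven sampler* generates $n$ states and returns one of them. Each state is drawn from $\pi$, or from $Q_h(y,\cdot)$ for an earlier state $y$ and a step $h$ in some fixed countable set. All choices may be adaptive and may use $p_{\rm data}$. This includes Metropolis correctors with noise proposals, and only the returned state has to be accurate.

**Theorem 5.** *A noise-driven sampler returns a point of a measurable set $D$ with probability at most $3^n\pi(D)^{1/2}$. Consequently, if $q_\delta\{f_\delta\ge e^{K'}\}\ge2\varepsilon$ and the output is within $\varepsilon$ of $q_\delta$ in total variation, then*
$$n\ge\frac{K'-2\log(1/\varepsilon)}{2\log3}.$$

In Theorem 3, take the data to be a point mass at $(x,\dots,x)$, where $Q^{(1)}_\delta(x,\cdot)\ne\pi^{(1)}$. The law of large numbers gives $K'$ of order $d$, so the exponent of $d$ is optimal in this class. Similarly, when $\kappa=0$, Theorem 4 is optimal up to logarithms for each data distribution under which $\log F_\delta$ is of order $K$ with probability at least $2\varepsilon$.

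## 5. A finite sample guarantee

The model can also be trained using only the noise simulator. We use a squared-loss version of conditional noise-contrastive estimation (Ceylan and Gutmann, 2018), in which the model guesses which of two consecutive states came first.

For each of $n$ independent data points, draw $k$ uniformly from $\{1,\dots,N\}$ and simulate $(x,y)=(Y_{t_{k-1}},Y_{t_k})$. Let $\hat\beta$ minimise, over a finite class $\mathcal F$ of models, the empirical mean of $(1-\sigma_\beta)^2$, where
$$\sigma_\beta=\frac{\beta_{t_{k-1}}(x)}{\beta_{t_{k-1}}(x)+\beta_{t_{k-1}}(y)}.$$

**Theorem 6.** *If $S\ge16M^2N$, then with probability at least $1-\alpha$,*
$$\mathrm{Err}(\hat\beta)\le\varepsilon_0+CM^3\Big(\min_{\beta\in\mathcal F}\mathcal I(\beta)+\frac{N\log(2|\mathcal F|/\alpha)}n+\sum_k\eta_k\Big)^{1/2}+e^{-S/(64M^2)}.$$

The models need not be bounded or smooth, and $\mathcal F$ need not contain the truth. The parameters chosen for Theorems 3 and 4 satisfy $M^6\sum_k\eta_k\le C\varepsilon^2$. In the setting of Theorem 4, for instance, the statistical error is of order $\varepsilon$ once $n$ exceeds $\Lambda L(K+L)\varepsilon^{-2}\log(2|\mathcal F|/\alpha)$. The proof is in Appendix D.

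## 6. Discussion

We have shown that a small score matching loss leads to efficient sampling for reasons that do not depend on the state space. For reversible noise, the only obstruction to assembling the reverse path from simulated transitions is a sudden loss of information. For coordinatewise noise and non-negatively curved diffusions, the cost is close to the amount of information that has to be generated.

The results have limits. We evaluate $\beta$ itself, so networks that output only a vector field are not covered. The lower bounds concern samplers that move by simulating the noise, and an algorithm exploiting gradients or linear structure may be faster. We have not optimised the polynomials in Theorem 2. Finally, reversibility is essential to our proofs. For kinetic Langevin noising, (1) says nothing about a factor of $\beta$ that depends only on position, so a different sampler would be needed.

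## Appendix A. Preliminaries

Fix a step, and write $s=t_{k-1}$, $t=t_k$, $h=t-s$, $f=f_s$ and $g=g_s$. We restore the index $k$ when summing over steps. The measure $\omega(\mathrm dx,\mathrm dy)=\pi(\mathrm dx)Q_h(x,\mathrm dy)$ is symmetric, and $(Y_s,Y_t)$ has law $f(x)\,\omega$. Define
$$z=g(y)-g(x),\qquad r=\frac{f(x)}{f(y)},\qquad \hat r=\min\{re^z,M\}=\min\Big\{\frac{\beta_s(x)}{\beta_s(y)},M\Big\}.$$
Inside expectations these are evaluated at $(x,y)=(Y_s,Y_t)$. Put
$$Z(y)=\int r\,Q_h(y,\mathrm dx)=\frac{f_t(y)}{f(y)},\qquad\hat Z(y)=\int\hat r\,Q_h(y,\mathrm dx).$$
The true reverse kernel is $rQ_h/Z$. Without a budget, the sampler's kernel is $\hat rQ_h/\hat Z$. For any $v\ge0$,
$$\mathbb E\Big[\frac1{Z(Y_t)}\int v(x,Y_t)\,Q_h(Y_t,\mathrm dx)\Big]=\int f(y)\,v\,\mathrm d\omega. \tag{2}$$
If $v$ is symmetric, the right-hand side equals $\mathbb E\,v(Y_s,Y_t)$.

Let $P$ be the true path law, and $\hat P$ the path law of the sampler started from $q_T$ without a budget. Given the accepted path, the numbers of proposals are independent geometric variables with success probabilities $\hat Z_k(X_k)/M$. Let $\chi$ be the conditional probability that their sum exceeds $S$, as a function of the path. Data processing and the triangle inequality give
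$$\mathrm{Err}(\beta)\le\varepsilon_0+\mathrm{TV}(P,\hat P)+\mathbb E_P\chi. \tag{3}$$

To subdivide a step, we put $\tau=h/m$, $s_j=s+j\tau$ and $W_j=Y_{s_j}$. Since $z^2\wedge1\le e\Upsilon(z)$ for all real $z$,
$$\limsup_{m\to\infty}\ m\,\mathbb E\big[(g(W_1)-g(W_0))^2\wedge1\big]\le eh\mathcal J_s. \tag{4}$$
We write $\mathbb E_\pi$ and $\mathbb P_\pi$ for the stationary process. The squared Hellinger distance is $\mathrm H^2(\mu,\nu)=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\nu})^2$, so $\mathrm{TV}\le\mathrm H$ and $\mathrm H^2\le\mathrm{KL}$. On the geometric grid with $N\ge\ell$, we have $h\le\gamma s$, where $\gamma=2\ell/N$.

## Appendix B. Proofs from Section 3

### B.1. Proof of Lemma 1

*Step 1: regularity in time.* For $1<p<\infty$, a symmetric Markov semigroup extends to an analytic family of contractions on $L^p(\pi)$ in the sector $|\arg w|<\frac\pi2(1-|2/p-1|)$ (Stein, 1970; Liskevich and Perelmuter, 1995).

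Take $p=1+1/K$. The sector then has half-angle $\pi/(K+1)$, so it contains the open disc of radius $u/K$ about any $u>0$. Also $\|f_0\|_p\le e$. Cauchy's estimate gives
$$\|\mathcal L^jf_u\|_1\le e\,j!\,(K/u)^j. \tag{5}$$
For $u\in[s,t]$, define
$$R_u=\sum_{j\ge2}\frac{(4h)^j}{j!}|\mathcal L^jf_u|.$$
Since $4hK/s\le1/2$, we have $\|R_s\|_1\le32e(Kh/s)^2$.

Taylor expansion and $f_{u\pm4h}\ge0$ give $4h|\mathcal Lf_u|\le f_u+R_u$ almost everywhere. Hence, on the set where $R_u\le f_u/4$, for each $u'\in[s,t]$,
$$|f_{u'}-f_u|\le h|\mathcal Lf_u|+R_u/16\le f_u/3.$$
Up to null sets, this set is therefore contained in
$$G=\{y:f_{s_j}(y)\le2f_s(y)\text{ for all }0\le j\le m\}.$$

For $u<u'$ we have $R_{u'}\le Q_{u'-u}R_u$. Thus $R_u(Y_u)/f_u(Y_u)$ is a submartingale as $u$ decreases. By Doob's inequality,
$$\mathbb P\{W_j\notin G\text{ for some }j\}\le4\|R_s\|_1\le C(Kh/s)^2. \tag{6}$$
Taking $m=1$ proves the second claim of the lemma.

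*Step 2: forward and backward martingales.* We use a non-stationary version of the decomposition of Lyons and Zheng (1988); see Naor et al. (2006) for the stationary discrete-time case. Let $a(x,y)$ be $g(y)-g(x)$ clipped to $[-1,1]$ if $x,y\in G$, and zero otherwise. This function is antisymmetric.

Put $\xi_j=a(W_{j-1},W_j)$ and $V=\sum_{j=1}^m\mathbb E\xi_j^2$. The definition of $G$ and (4) give $\limsup_mV\le2eh\mathcal J_s$.

Let $B_j(y,\cdot)$ be the law of $W_{j-1}$ given $W_j=y$, and set
$$D^+(y)=\int a(y,x)\,Q_\tau(y,\mathrm dx),\qquad D_j^-(y)=\int a(y,x)\,B_j(y,\mathrm dx).$$
Then
$$\begin{aligned}2\sum_{j=1}^m\xi_j={}&\sum_{j=1}^m\{\xi_j-D^+(W_{j-1})\}+\sum_{j=1}^m\{\xi_j+D_j^-(W_j)\}\\&+D^+(W_0)-D^-_m(W_m)+\sum_{j=1}^{m-1}(D^+-D_j^-)(W_j).\end{aligned}$$
The first two sums consist of forward and backward martingale differences respectively. Each of the first four terms thus has $L^2$ norm at most $\sqrt V$.

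For the last term, Cauchy–Schwarz gives
$$|D^+-D_j^-|\le\mathrm H(B_j,Q_\tau)\Big(2\int a^2\,\mathrm d(B_j+Q_\tau)\Big)^{1/2},$$
with both kernels evaluated at $W_j$. The expectation of $\mathrm{KL}(B_j\|Q_\tau)$ is $\mathbb E\log(F_{s_{j-1}}/F_{s_j})$, and these expectations sum to $\Delta H$. A second application of Cauchy–Schwarz bounds the $L^1$ norm of the last term by $2\sqrt{V\Delta H}$. Hence
$$\mathbb E\Big|\sum_j\xi_j\Big|\le(2+\sqrt{\Delta H})\sqrt V.$$

If every $W_j$ lies in $G$ and every $|\xi_j|<1$, then $\sum_j\xi_j=g(Y_t)-g(Y_s)$. The second condition fails with probability at most $V\wedge1\le\sqrt V$. Combining this with (6) and letting $m\to\infty$ proves the lemma. ∎

### B.2. Proof of Theorem 1

Put $\Sigma=\sum_k\mathbb E[|z_k|\wedge1]$ and $\theta=\mathbb P\{\max_kr_k>M\}$. The entropy drops sum to at most $K\le N$, so Lemma 1 and Cauchy–Schwarz give
$$\Sigma\le C\sqrt{N\mathcal I(\beta)}+CK^2\ell^2/N.$$
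Since $r=(F_s/F_t)\,f_t(Y_t)/f_s(Y_t)$, the second part of the lemma gives
$$\theta\le\mathbb P\{\max_kF_{t_{k-1}}/F_{t_k}>M/2\}+CK^2\ell^2/N.$$

The likelihood ratio is $\mathrm d\hat P/\mathrm dP=\prod_k(\hat r_k/r_k)(Z_k/\hat Z_k)$. If $r\le M$, then $(1-\hat r/r)_+\le|z|\wedge1$. In all cases $\hat r-r\le M(|z|\wedge1)$, so by (2),
$$\mathbb E(1-Z/\hat Z)_+\le\mathbb E\big[(\hat Z-Z)_+/Z\big]\le M\,\mathbb E[|z|\wedge1].$$
For non-negative numbers, $(1-\prod c_i)_+\le\sum(1-c_i)_+$. Therefore
$$\mathrm{TV}(P,\hat P)=\mathbb E_P(1-\mathrm d\hat P/\mathrm dP)_+\le\theta+(M+1)\Sigma.$$

With probability at least $1-\theta-\Sigma$, we have $\hat r_k\ge r_k/e$ for all $k$. Moreover,
$$\mathbb E\Big[\frac M{\hat Z};\ \hat r\ge r/e\Big]\le eM\int f(y)\frac{\hat r}{\hat Z(y)}\,\mathrm d\omega=eM.$$
Markov's inequality gives $\mathbb E_P\chi\le\theta+\Sigma+eMN/S$. Substituting in (3) completes the proof. ∎

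### B.3. Proof of Theorem 2

(a) When a child $x$ of a level-$i$ state $y$ is drawn, $f_{u_{i-1}}(x)/f_{u_i}(y)$ has conditional mean one. So the probability that any such ratio in the forest exceeds $n/\varepsilon$ is at most $\varepsilon$. The returned path is within $\varepsilon$ of the true path, and its grid has at most $n$ steps.

(b) Put $B=n/\varepsilon$, and let $(u_i)$ be the grid in the definition of gradual noising. Below, $u$ ranges over the points of our geometric grid in $[u_{i-1},u_i]$.

The process $1/F_u$ is a martingale as $u$ decreases, so
$$\mathbb P\{\max_uF_{u_i}/F_u>B\}\le1/B.$$
Under $\mathbb P_\pi$, the process $F_u$ is itself a backward martingale, with mean one and bounded by $e^K$. By Doob's inequality, its maximum $F^*$ satisfies $\mathbb E_\pi F^*\le1+K$. The law of the path from time $u_{i-1}$ onwards has density $F_{u_{i-1}}$ with respect to $\mathbb P_\pi$. Hence
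$$\mathbb P\{F^*>2KBF_{u_{i-1}}\}\le\mathbb E_\pi F^*/(2KB)\le1/B.$$
So, outside an event of probability $3\varepsilon$, each of our steps contained in some $[u_{i-1},u_i]$ satisfies
$$\frac{F_s}{F_t}=\frac{F_s}{F_{u_{i-1}}}\,\frac{F_{u_{i-1}}}{F_{u_i}}\,\frac{F_{u_i}}{F_t}\le2KB^3=M/2.$$

At most $n$ steps remain. For one of them, put $\rho=F_s/F_t$. The variable $\log\rho+\rho^{-1}-1$ is non-negative with mean $\Delta H$, so $\mathbb P\{\rho>e^2\}\le\Delta H$.

For $v,w\in[0,e^K]$,
$$v\log v-w\log w\le(K+1)|v-w|+|v-w|^{1/2}.$$
For $v\ge w$ this follows by differentiation. For $v<w$ it follows from superadditivity of $v\log v$ and the bound $-v\log v\le\sqrt v$.

By (5), $\|f_s-f_t\|_1\le eK\gamma$, and so $\Delta H\le CK^2\sqrt\gamma\le C\varepsilon/n$. As $M/2\ge e^2$, the probability in Theorem 1 is at most $C\varepsilon$. The choices of $N$ and $S$ make its last two terms at most $C\varepsilon$. ∎

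## Appendix C. Proofs from Section 4

### C.1. Proof of Lemma 2

We localise the Markov type inequality of Ball (1992) to level sets of $f$. For $c>0$, let $D=\{f>c\}$. Let $P_D$ be the kernel on $D$ that follows $Q_\tau$ but rejects moves out of $D$. It is reversible with respect to $\pi|_D$.

Since $1-\lambda^m\le m(1-\lambda)$ on $[-1,1]$, every bounded complex function $u$ satisfies
$$\begin{aligned}\mathbb E_\pi\big[|u(W_m)-u(W_0)|^2;\ W_0,\dots,W_m\in D\big]&\le2\langle u,(I-P_D^m)u\rangle_{\pi|_D}\\&\le2m\langle u,(I-P_D)u\rangle_{\pi|_D}\\&\le m\,\mathbb E_\pi\big[|u(W_1)-u(W_0)|^2;\ W_0\in D\big].\end{aligned}$$
Integrate over $c>0$. Then take $u=e^{\mathrm i\lambda g}$ and integrate against $e^{-\lambda}\mathrm d\lambda$, using
$$\int_0^\infty(1-\cos\lambda z)e^{-\lambda}\,\mathrm d\lambda=\frac{z^2}{1+z^2}=:\psi(z).$$
This yields
$$\mathbb E_\pi\big[\min_jf(W_j)\,\psi(g(W_m)-g(W_0))\big]\le m\,\mathbb E\,\psi(g(W_1)-g(W_0)).$$

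The true law of $(W_j)$ has density $f(W_0)$ with respect to $\mathbb P_\pi$. Outside an event of true probability at most $\eta_k$, we have $f(W_0)\le M\min_jf(W_j)$. Finally, $\psi(z)\le z^2\wedge1\le2\psi(z)$. Letting $m\to\infty$ and using (4) proves the lemma. ∎

### C.2. Proof of Proposition 1

Put $\Delta_k=\int f(y)(\sqrt r-\sqrt{\hat r})^2\,\mathrm d\omega$. We first show that
$$\mathrm{Err}(\beta)\le\varepsilon_0+C\Big(\sum_k(\Delta_k+\eta_k)\Big)^{1/2}+e^{-S/(64M^2)}. \tag{7}$$

*The path laws.* In a normed space, $\big\|v/\|v\|-w/\|w\|\big\|\le2\|v-w\|/\|v\|$. Apply this to $\sqrt r$ and $\sqrt{\hat r}$ in $L^2(Q_h(y,\cdot))$. By (2), the Hellinger distance $\mathrm H_k$ between the two reverse kernels satisfies $\mathbb E_P\mathrm H_k^2\le4\Delta_k$.

We need a chain rule of the type proved by Jayram (2009), for which we include a short argument. Let $\varphi(v)=2v/(1+v)$. For $v,w>0$,
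$$\varphi(vw)-\varphi(v)=\frac{2v(w-1)}{(1+v)^2}-\frac{2v^2(w-1)^2}{(1+v)^2(1+vw)}.$$
Take $v$ to be the square root of the likelihood ratio accumulated before step $k$, and $w$ the square root of its next factor. Under $P$, the conditional means of $w-1$ and $(w-1)^2$ are $-\mathrm H_k^2/2$ and $\mathrm H_k^2$. The expected increment of $\varphi$ is therefore at least $-\frac94\mathbb E_P\mathrm H_k^2$. Summing, and using $\varphi(v)\le(1+v)/2$, gives
$$\mathrm H^2(P,\hat P)\le9\sum_k\mathbb E_P\mathrm H_k^2\le36\sum_k\Delta_k.$$

*The budget.* If $Z(y)<1/(2M)$, then a proposal from $y$ has $r<1/M$ with probability at least $1/2$. Such $y$ have $q_s$-measure at most $2\eta_k$. Their $q_t$-measure is no larger, since $f_t=Zf_s$.

If $\hat Z(y)<Z(y)/4$, then $\int(\sqrt r-\sqrt{\hat r})^2Q_h(y,\mathrm dx)>Z(y)/4$. By (2), such $y$ have $q_t$-measure at most $4\Delta_k$.

At every other $y$, the acceptance probability is at least $1/(8M^2)$. A binomial Chernoff bound gives
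$$\mathbb E_P\chi\le\sum_k(2\eta_k+4\Delta_k)+e^{-S/(64M^2)}.$$
With (3) and $\mathrm{Err}\le1$, this proves (7).

*The bound on $\Delta_k$.* Where $r>M$, the integrand is at most $f(x)$, and this region contributes at most $\eta_k$. Where $r\le M$, we have $(\sqrt r-\sqrt{\hat r})^2\le M(z^2\wedge1)$. By symmetry of $\omega$ and Lemma 2,
$$\Delta_k\le2M\eta_k+2eM^2h_k\mathcal J_{t_{k-1}}.$$
Substituting in (7) completes the proof. ∎

### C.3. Proof of Theorem 3

*Reduction to point masses.* Let $f^{x_0}$ be the density at time $s$ when $Y_0=x_0$. By Bayes' rule and the Markov property,
$$\frac{f(W_j)}{f(W_0)}=\mathbb E\Big[\frac{f^{Y_0}(W_j)}{f^{Y_0}(W_0)}\ \Big|\ W_0,\dots,W_m\Big].$$
If the left-hand side is below $1/M$ for some $j$, then the ratio on the right is below $2/M$ with conditional probability at least $1/2$. So $\eta_k$ is at most twice the supremum of the corresponding probabilities for point masses, with threshold $M/2$.

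*One coordinate.* Fix a starting point in $E$, and let $\phi_u$ be the density at time $u$. For $u\ge\delta/3$ it lies in $[A^{-1},A]$. For $s\ge\delta$ and $0\le v\le h$,
$$\phi_{s+v}-\phi_s=Q^{(1)}_{\delta/3}\,(Q^{(1)}_v-I)Q^{(1)}_{s-2\delta/3}\,\phi_{\delta/3}.$$
Both $\|Q^{(1)}_{\delta/3}\|_{2\to\infty}$ and $\|\phi_{\delta/3}\|_2$ are at most $\sqrt A$. By the spectral theorem, the operator between them has norm at most $3v/(es)$. On the geometric grid, therefore,
$$\|\phi_{s+v}-\phi_s\|_\infty\le2A\gamma. \tag{8}$$

Write $W_j$ for this coordinate alone. The sequence $\mu_j=\phi_{s+h-j\tau}(W_j)$ is a martingale, and (8) gives
$$\phi_s(W_0)/\phi_s(W_j)\le e^{4A^2\gamma}\mu_0/\mu_j.$$
The ratio $w=\mu_m/\mu_0$ has mean one and is at least $A^{-2}$. Using (8) again,
$$\mathbb E(w-1)^2\le A^3\big(\|\phi_s\|_2^2-\|\phi_{s+h}\|_2^2\big)\le4A^4\gamma.$$
For $p\ge1$, Taylor's theorem now gives $\mathbb Ew^{-p}\le1+2p(p+1)A^{2p+8}\gamma$.

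*All coordinates.* For a point mass, the product over coordinates of $(\mu_0/\mu_j)^p$ is a product of independent non-negative submartingales, and hence a submartingale. Doob's inequality and the reduction above give
$$\eta_k\le2(2/M)^p\exp(8p^2A^{2p+8}\gamma d).$$

Fix $p\ge7$ and choose
$$T=\delta\big(3+A\log(d/\varepsilon)\big),\qquad N=\lceil16p^2A^{2p+8}d\ell\rceil,\qquad M=2(N/\varepsilon^2)^{1/(p-6)},$$
together with
$$S=\lceil16M^2(N+4\log(1/\varepsilon))\rceil. \tag{9}$$
Then $\eta_k\le2e(2/M)^p$, so $M^6\sum_k\eta_k\le C\varepsilon^2$. Doeblin's bound gives $\varepsilon_0\le d(1-A^{-1})^{\lfloor3T/\delta\rfloor}\le\varepsilon$. By Proposition 1,
$$\mathrm{Err}(\beta)\le C\varepsilon+CM\sqrt{\mathcal I(\beta)}.$$
Taking $p$ large in terms of $a$, and dividing $\varepsilon$ by a constant, proves the theorem. ∎

### C.4. Proof of Theorem 4

We use the method of Takeda (1989). For $u$ in the domain of the Dirichlet form, the stationary diffusion on $[0,h]$ satisfies the Lyons–Zheng decomposition
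$$u(Y_v)-u(Y_0)=\tfrac12\mathsf m_v-\tfrac12(\tilde{\mathsf m}_h-\tilde{\mathsf m}_{h-v})$$
(Fukushima et al., 2011, Section 5.7). Here $\mathsf m$ and $\tilde{\mathsf m}$ are continuous martingales, started at zero, for the forward and reversed paths. Each has quadratic variation $2\int\Gamma(u)$ along its path.

Let $U=\log f_s$, let $b\ge1$ be an integer, and put $\Theta=(s^{-1}+2\kappa)(K+b+1)$. For an integer $i\ge-b$, let $u$ be $U$ clipped to $[i-1,i]$. Assumption 3 gives $\Gamma(u)\le\Theta\,\mathbb 1\{U>i-1\}$.

If $u$ falls by one from its initial value, then one of the two martingales reaches $2/3$ in absolute value. By Doob's inequality, each reaches $1/3$ with probability at most $18\Theta h\,\pi\{U>i-1\}$. By the exponential martingale inequality, it then moves a further $1/3$ with conditional probability at most $2e^{-1/(36\Theta h)}$. So the stationary probability of the fall is at most
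$$72\,\Theta h\,e^{-1/(36\Theta h)}\,\pi\{U>i-1\}.$$

A dip by the factor $M=e^2$, starting from $U\in[i,i+1)$, forces such a fall. On that starting set the true path law has density at most $e^{i+1}$. We also have
$$\sum_ie^{i+1}\pi\{U>i-1\}\le12,\qquad q_s\{U<-b\}\le e^{-b}.$$
Consequently, whenever $\Theta h\le1/(36b)$,
$$\eta_k\le e^{-b}+864\,\Theta h\,e^{-1/(36\Theta h)}\le25e^{-b}.$$

Choose every step but the last so that $\Theta h=1/(36b)$. Each such step increases $\log s+2\kappa s$ by at least $1/(72b(K+b+1))$, so $N\le C\Lambda b(K+b)$. Take $b=\lceil C_1L\rceil$ for a sufficiently large absolute constant $C_1$. Then $\sum_k\eta_k\le\varepsilon^2$. Choose $S$ as in (9) and apply Proposition 1. ∎

### C.5. Proof of Theorem 5

For bounded $v\ge0$, let $\mathcal Mv=\sup_hQ_hv$, with the supremum over the permitted steps. For symmetric Markov semigroups, $\|\mathcal Mv\|_2\le2\|v\|_2$ (Rota, 1962; Stein, 1970). Define $v_0=\mathbb 1_D$ and $v_{j+1}=v_j+\mathcal Mv_j$. Then $\|v_j\|_2\le3^j\pi(D)^{1/2}$.

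Suppose that the states $x_1,\dots,x_i$ have been generated and $j$ draws remain. We claim that the conditional probability that the final list meets $D$ is at most
$$\sum_{l\le i}v_j(x_l)+\sum_{j'<j}\int v_{j'}\,\mathrm d\pi.$$
This is clear for $j=0$. However the next state $x$ is drawn, the conditional mean of $v_j(x)$ is at most $\sum_{l\le i}\mathcal Mv_j(x_l)+\int v_j\,\mathrm d\pi$. The claim for $j$ thus implies the claim for $j+1$.

Taking $i=0$ and $j=n$ proves the first statement. For the second, take $D=\{f_\delta\ge e^{K'}\}$. Then $\pi(D)\le e^{-K'}$, while the output lies in $D$ with probability at least $\varepsilon$. ∎

## Appendix D. Proof of Theorem 6

Define $\sigma_f$ in the same way as $\sigma_\beta$, using the true densities. Put
$$\zeta_\beta=(1-\sigma_\beta)^2-(1-\sigma_f)^2,\qquad\mathcal R(\beta)=\mathbb E(\sigma_\beta-\sigma_f)^2,$$
where the expectation includes the random step.

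The function $f(x)(1-\sigma_f)$ is symmetric in $(x,y)$, and $\sigma_\beta-\sigma_f$ is antisymmetric. The cross term in $\mathbb E\zeta_\beta$ therefore vanishes, so $\mathbb E\zeta_\beta=\mathcal R(\beta)$. Also $|\zeta_\beta|\le1$ and $\mathbb E\zeta_\beta^2\le4\mathcal R(\beta)$.

By Bernstein's inequality and a union bound, with probability at least $1-\alpha$, the empirical mean of every $\zeta_\beta$ is within $\mathcal R(\beta)/2+C\log(2|\mathcal F|/\alpha)/n$ of $\mathcal R(\beta)$. On this event,
$$\mathcal R(\hat\beta)\le3\min_{\beta\in\mathcal F}\mathcal R(\beta)+C\log(2|\mathcal F|/\alpha)/n. \tag{10}$$
Since $|\sigma_\beta-\sigma_f|\le|z|\wedge1$, Lemma 2 gives
$$N\mathcal R(\beta)\le\sum_k\eta_k+2eM\,\mathcal I(\beta). \tag{11}$$

It remains to bound $\Delta_k$. If $1/M\le r\le M$, then $\hat r$ lies between $r$ and $re^z$. Hence $|r-\hat r|\le(1+M)^2|\sigma_\beta-\sigma_f|$, and so
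$$(\sqrt r-\sqrt{\hat r})^2\le16M^5(\sigma_\beta-\sigma_f)^2.$$
The region $r>M$ contributes at most $\eta_k$ to $\Delta_k$. By symmetry of $\omega$, the region $r<1/M$ contributes at most $M\eta_k$. For the fitted model, therefore,
$$\sum_k\Delta_k\le2M\sum_k\eta_k+16M^5N\mathcal R(\hat\beta).$$
Combining this with (7), (10) and (11) proves the theorem. ∎
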